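# On the sharp threshold for Hilbert metric contraction of the multi-marginal Sinkhorn algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines how far the Hilbert metric proof of convergence of the Sinkhorn algorithm extends to $N\ge3$ marginals, in terms of a bound $\|c\|_\infty\le\beta$ on the cost. There is an exact threshold $\beta_N$. For $\beta<\beta_N$, every Sinkhorn sweep is a contraction for the Hilbert metric, whatever the marginals. For every $\beta>\beta_N$, we construct a cost on six-point spaces and three systems of positive marginals whose sweeps, applied in a suitable periodic order, are chaotic. For this cost, no metric that induces the usual topology and is independent of the marginals makes all the sweeps nonexpansive. For odd $N$, we prove that $\coth\beta_N=N2^{1-N}\binom{N-1}{(N-1)/2}$. In particular $e^{2\beta_3}=5$, and $\beta_N\sim\sqrt{\pi/(2N)}$ as $N\to\infty$.

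**Keywords:** multi-marginal entropic optimal transport, Sinkhorn algorithm, Hilbert projective metric, expectiles, topological horseshoe.

**MS Classification:** 49Q22, 47H09, 37B40.

## 1 Introduction

With two marginals and a bounded cost $c$, Birkhoff's theorem [2] shows that each Sinkhorn update contracts the Hilbert projective metric by the factor $\tanh\|c\|_\infty$, see Franklin and Lorenz [8] and Chen, Georgiou and Pavon [4]. This gives more than linear convergence. Since the metric does not involve the marginals, the algorithm forgets its starting point exponentially fast even if the marginals are changed after every sweep.

For $N\ge3$ marginals, convergence is due to Di Marino and Gerolin [5] and linear convergence to Carlier [3]. Eckstein and Lakhal [6] extended Carlier's argument to general linear constraints, and Kostic, Salzo and Pontil [13] obtained linear rates for greedy variants. These proofs rest on the decrease of a functional which depends on the marginals. Carlier points out that the Hilbert metric proof seems to break down, because the Lipschitz constant acquires a factor $N-1$. The closest estimate we know is the multilinear Birkhoff–Hopf theorem of Gautier and Tudisco [9, Theorem 3.4 and Lemma 5.1]. If $\|c\|_\infty\le\beta$, it bounds the Lipschitz constant of one update by $(N-1)\tanh\beta$, and so gives contraction when $\coth\beta>N-1$. Two questions remain: what is the true constant, and can another metric do better?

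In this note, we answer both. The best Lipschitz constant of one update is a number $L_N(\beta)$ given by a maximization over binomial laws (Theorem 3.2). It crosses the value $1$ at a unique point $\beta_N$, and for odd $N$,

$$\coth\beta_N=\kappa_N:=\frac{N}{2^{N-1}}\binom{N-1}{(N-1)/2}\tag{1.1}$$

(Theorem 4.2). For three marginals, contraction thus holds whenever the ratio of the extreme values of the kernel $e^{-c}$ is less than $5$, whereas the previous estimate requires a ratio less than $3$. For large $N$, the range of $\beta$ grows from order $N^{-1}$ to order $N^{-1/2}$.

Our main result is that changing the metric does not extend this range. As soon as $\beta>\beta_N$, there is a cost for which alternating between two systems of marginals produces several limit cycles, and using three produces a horseshoe (Theorem 5.3). This rules out every metric on plans that induces the usual topology and does not depend on the marginals, even one tailored to the cost (Corollary 5.4). Above $\beta_N$, a contraction argument valid for all costs must therefore use a distance that depends on the marginals, as the functional and the norms of [3] do.

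The proofs use expectiles [14, 1], a comparison theorem of Hoeffding [11], and a crossing argument of the kind developed by Kennedy and Yorke [12]. The example amplifies a weak signal as in von Neumann's restoration by noisy majority gates [15]. In fact, for odd $N$, the number $1/(1+e^{2\beta_N})$ coincides with the noise threshold for formulas with $N$-input gates found by Hajek and Weller [10] (it is $1/6$ for $N=3$) and Evans and Schulman [7]. We do not use their results.

## 2 Multi-marginal Sinkhorn sweeps

Let $N\ge2$ and $n:=N-1$. Since the marginals will vary, we fix reference probability spaces $(X_i,\mathcal F_i,\sigma_i)$, $i=1,\dots,N$. Let $\mathcal P_i$ be the set of probability measures $e^f\sigma_i$ with $f\in L^\infty(\sigma_i)$, and let $\mathcal P:=\prod_i\mathcal P_i$. When $X_i$ is finite, $\sigma_i$ is taken uniform, so that $\mathcal P_i$ is the open simplex. The Hilbert metric is

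$$d_H(\mu_i,\nu_i):=\operatorname{osc}\Big(\log\frac{\mathrm d\nu_i}{\mathrm d\mu_i}\Big),\qquad d(\mu,\nu):=\max_{1\le i\le N}d_H(\mu_i,\nu_i),$$

where $\operatorname{osc}=\operatorname{ess\,sup}-\operatorname{ess\,inf}$. The space $(\mathcal P,d)$ is complete, being isometric to $\prod_i (L^\infty(\sigma_i)/\mathbb R)$.

Given a cost $c\in L^\infty(\otimes_i\sigma_i)$, we set $K:=e^{-c}$ and, for $\mu\in\mathcal P$,

$$K_i[\mu](x_i):=\int K(x_i,x_{-i})\,\mathrm d\mu_{-i}(x_{-i}),\qquad \mu_{-i}:=\otimes_{j\ne i}\mu_j.$$

For target marginals $m\in\mathcal P$, the $i$-th *update* is

$$\mu_i\ \longleftarrow\ \text{the probability measure proportional to }\frac{m_i}{K_i[\mu]}.\tag{2.1}$$

The *sweep* $T_m:\mathcal P\to\mathcal P$ performs the updates $i=1,\dots,N$ in this order.

If we write $\mu_i\propto e^{\varphi_i}m_i$, then $T_m$ is the iteration of [3] on the potentials $\varphi_i$, taken modulo constants. One may also identify $\mu$ with the plan $Q\propto K\,\mu_1\otimes\dots\otimes\mu_N$. Then (2.1) multiplies $Q$ by the function of $x_i$ which makes its $i$-th marginal equal to $m_i$. Thus $T_{m'}T_m$ fits the plan once to $m$, and then fits the resulting plan once to $m'$.

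Throughout, $\beta>0$ is a bound on $\|c\|_\infty$ and

$$\delta:=e^{2\beta}-1.$$

The condition $\|c\|_\infty\le\beta$ then reads $1\le e^\beta K\le1+\delta$.

## 3 The optimal Lipschitz constant

For a bounded random variable $S$, the function

$$u\mapsto \mathbb ES-u+\delta\,\mathbb E(S-u)_+=\max_{1\le g\le1+\delta}\mathbb E[g(S-u)]\tag{3.1}$$

is continuous and decreases with slope at most $-1$. Here the maximum is over random variables $g$. Its unique zero $u_\beta(S)$ is an expectile of $S$ in the sense of [14]. From (3.1) we get the known dual formula (see [1])

$$u_\beta(S)=\max_{1\le g\le1+\delta}\frac{\mathbb E[gS]}{\mathbb Eg},\tag{3.2}$$

with the maximum attained at $g=1+\delta\mathbf 1_{\{S>u_\beta(S)\}}$. Let $S_p$ be binomial with parameters $n$ and $p$, and define

$$W_\beta(S):=u_\beta(S)+u_\beta(-S),\qquad L_N(\beta):=\max_{0\le p\le1}W_\beta(S_p).\tag{3.3}$$

For $N=2$, this gives Birkhoff's constant $L_2(\beta)=\tanh\beta$.

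By (3.1), $W_\beta(S_p)$ is continuous in $(\beta,p)$. It vanishes for $p\in\{0,1\}$, and for $0<p<1$ it increases strictly from $0$ to $n$ as $\beta$ runs over $(0,\infty)$. Hence $L_N$ is continuous and increases strictly from $0$ to $n$. For $N\ge3$, we may therefore define $\beta_N$ by

$$L_N(\beta_N)=1.\tag{3.4}$$

**Lemma 3.1.** *If $S$ is a sum of $n$ independent random variables with values in $[0,1]$, then $W_\beta(S)\le L_N(\beta)$.*

*Proof.* Let $p:=\mathbb ES/n$. Hoeffding's comparison [11] gives $\mathbb Ef(S)\le\mathbb Ef(S_p)$ for every convex $f$, and we recall why. Replacing a summand by a Bernoulli variable with the same mean does not decrease $\mathbb Ef(S)$. Among the Bernoulli parameters $(p_j)$ with sum $np$ which maximize $\mathbb Ef(S)$, choose one which minimizes $\sum_jp_j^2$. When only $p_j$ and $p_k$ vary, with fixed sum, $\mathbb Ef(S)$ is affine in $p_jp_k$. Its slope is an average of second differences of $f$, hence nonnegative. Averaging two unequal parameters would thus contradict our choice, so all the $p_j$ equal $p$.

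Taking $f(s)=(\pm s-u)_+$ in this comparison, we see from (3.1) that $u_\beta(\pm S)\le u_\beta(\pm S_p)$. □

**Theorem 3.2.** *If $\|c\|_\infty\le\beta$, then for all $\mu,\nu\in\mathcal P$ and all $i$,*

$$\operatorname{osc}\Big(\log\frac{K_i[\nu]}{K_i[\mu]}\Big)\le L_N(\beta)\max_{j\ne i}d_H(\mu_j,\nu_j).\tag{3.5}$$

*No smaller constant is valid for all such costs, even on two-point spaces. If moreover $L_N(\beta)\le1$, then for all $m\in\mathcal P$,*

$$d(T_m\mu,T_m\nu)\le L_N(\beta)\,d(\mu,\nu).\tag{3.6}$$

*Proof.* Choose a representative of $c$ with $|c|\le\beta$ everywhere. Let $D$ be the maximum in (3.5), which we may assume positive. For $j\ne i$, write $\nu_j\propto e^{Dh_j}\mu_j$ with $0\le h_j\le1$, and set $S:=\sum_{j\ne i}h_j(x_j)$. For $0\le s\le D$, let $\mathbb E_s$ be the expectation under the probability measure proportional to $e^{sS}\mu_{-i}$. This is a product measure, so Lemma 3.1 applies to $S$ for every $s$.

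Given $x_i,y_i\in X_i$, the functions $g:=e^\beta K(x_i,\cdot)$ and $\tilde g:=e^\beta K(y_i,\cdot)$ take values in $[1,1+\delta]$. By (3.2), with $W_\beta$ computed under $\mathbb E_s$,

$$\frac{\mathrm d}{\mathrm ds}\log\frac{\mathbb E_sg}{\mathbb E_s\tilde g}=\frac{\mathbb E_s[gS]}{\mathbb E_sg}-\frac{\mathbb E_s[\tilde gS]}{\mathbb E_s\tilde g}\le W_\beta(S)\le L_N(\beta).\tag{3.7}$$

Integrating over $[0,D]$ gives (3.5).

For optimality, let $p\in(0,1)$ and define, for $\xi\in\{0,1\}^n$ and $|\xi|:=\sum_j\xi_j$,

$$g^+(\xi):=1+\delta\mathbf 1_{\{|\xi|>u_\beta(S_p)\}},\qquad g^-(\xi):=1+\delta\mathbf 1_{\{|\xi|<-u_\beta(-S_p)\}}.\tag{3.8}$$

Take $X_j=\{0,1\}$, $\mu_j$ Bernoulli with parameter $p$, $h_j(x_j)=x_j$, $K(0,\cdot)=e^{-\beta}g^+$ and $K(1,\cdot)=e^{-\beta}g^-$. For $x_i=0$ and $y_i=1$, the derivative in (3.7) at $s=0$ equals $W_\beta(S_p)$. It remains to choose $p$ optimal in (3.3) and let $D\to0$.

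Finally, the left-hand side of (3.5) is the distance between the $i$-th components after the update (2.1), because $m_i$ cancels. If $L_N(\beta)\le1$, induction on $i$ shows that every pair of updated components is at distance at most $L_N(\beta)d(\mu,\nu)$. This is (3.6). □

*Remark 3.3.* For $\beta<\beta_N$, any $t$ consecutive sweeps, with arbitrary marginals, contract $d$ by the factor $L_N(\beta)^t$. In particular, every finite composition of sweeps has a unique fixed point, which attracts all of $\mathcal P$. For fixed marginals, this is linear convergence of the potentials in $L^\infty$ modulo constants.

## 4 The value of the threshold

To solve (3.4), we need a sharp inequality for the binomial law.

**Lemma 4.1.** *Let $N\ge3$ be odd and let $\kappa_N$ be as in (1.1). For every $p\in[0,1]$,*

$$\mathbb E\big(S_p-np-\tfrac12\big)_+\le\frac{\kappa_N-1}{4},\tag{4.1}$$

*with equality for $p=1/2$.*

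*Proof.* For $0\le k\le n$, set

$$b_k(p):=\binom nkp^k(1-p)^{n-k},\qquad f_k(p):=\mathbb E\big[(S_p-np-\tfrac12)\mathbf 1_{\{S_p>k\}}\big].$$

The left-hand side of (4.1) is $\max_kf_k(p)$. The identities

$$\mathbb E[(S_p-np)\mathbf 1_{\{S_p>k\}}]=p(1-p)\frac{\mathrm d}{\mathrm dp}\mathbb P(S_p>k)=(n-k)p\,b_k(p)$$

give

$$f_k(p)=(n-k)p\,b_k(p)-\tfrac12\mathbb P(S_p>k),\qquad f_k'(p)=\frac{(n-k)b_k(p)}{1-p}\big(k+\tfrac12-Np\big).\tag{4.2}$$

Thus $f_k$ attains its maximum $M_k$ at $p_k:=(k+\frac12)/N$. We claim that $M_k$ is largest for $k=n/2$.

Fix $1\le k\le n$, and put $j:=n-k$ and $r:=(k-\frac12)/n$. Then

$$f_k(r)=f_{k-1}(r),\qquad p_k=r+\frac{1-r}N,\qquad p_{k-1}=r-\frac rN,$$

so that

$$M_k-M_{k-1}=\int_r^{p_k}f_k'(p)\,\mathrm dp+\int_{p_{k-1}}^rf_{k-1}'(p)\,\mathrm dp.$$

By (4.2), $f_{k-1}'(p)=k\,b_k(p)(k-\frac12-Np)/p$. Substituting $p=r+(1-r)\tau$ in the first integral and $p=r(1-\tau)$ in the second, we obtain

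$$M_k-M_{k-1}=\int_0^{1/N}\frac{1-N\tau}{1-\tau}\Big[j(1-r)\,b_k\big(r+(1-r)\tau\big)-kr\,b_k\big(r(1-\tau)\big)\Big]\mathrm d\tau.\tag{4.3}$$

Fix $\tau$, let $w:=n\tau/(1-\tau)\in[0,1]$, and set

$$J(x):=\Big(1+\frac{w}{x-1/2}\Big)^x,\qquad x\ge1.$$

Since $nr=k-\frac12$ and $n(1-r)=j+\frac12$, the ratio of the first term in the bracket of (4.3) to the second is

$$\frac{j(j+\frac12)}{k(k-\frac12)}\cdot\frac{\big(1+\frac w{k-1/2}\big)^k}{\big(1+\frac w{j+1/2}\big)^j}=\frac{j(j+\frac12+w)}{k(k-\frac12)}\cdot\frac{J(k)}{J(j+1)}.\tag{4.4}$$

The function $J$ is nonincreasing. Indeed, with $y:=x-\frac12$, the trapezoidal bound for the convex function $1/t$ gives

$$\log\Big(1+\frac wy\Big)=\int_y^{y+w}\frac{\mathrm dt}t\le\frac{w(y+w/2)}{y(y+w)}\le\frac{wx}{y(y+w)},$$

which says that $(\log J)'(x)\le0$.

If $k\le j$, both factors on the right of (4.4) are therefore at least $1$. If $k\ge j+1$, both are at most $1$, since $j(j+\frac32)\le(j+1)(j+\frac12)$. Hence $M_k\ge M_{k-1}$ for $k\le n/2$ and $M_k\le M_{k-1}$ for $k>n/2$, which proves the claim.

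Finally, $p_{n/2}=1/2$. With $b:=b_{n/2}(1/2)$, formula (4.2) gives

$$M_{n/2}=\frac{nb}4-\frac{1-b}4=\frac{\kappa_N-1}4.\qquad\square$$

**Theorem 4.2.** *For odd $N\ge3$, one has $\coth\beta_N=\kappa_N$. In particular,*

$$e^{2\beta_3}=5,\qquad e^{2\beta_5}=\frac{23}7,\qquad e^{2\beta_7}=\frac{51}{19}.$$

*The whole sequence $(\beta_N)_{N\ge3}$ is nonincreasing, and $\beta_N\sim\sqrt{\pi/(2N)}$ as $N\to\infty$.*

*Proof.* Let $N$ be odd and $\coth\beta=\kappa_N$, that is, $\delta=2/(\kappa_N-1)$. By Lemma 4.1, the function (3.1) for $S=S_p$ is nonpositive at $u=np+\frac12$. Hence $u_\beta(S_p)\le np+\frac12$. Since $n-S_p$ has the law of $S_{1-p}$, we also get $u_\beta(-S_p)\le-np+\frac12$. Both are equalities for $p=1/2$, so $L_N(\beta)=1$.

Lemma 3.1, applied with one summand equal to zero, gives $L_N\le L_{N+1}$ for all $N$, and so $\beta_{N+1}\le\beta_N$. Stirling's formula gives $\kappa_N\sim\sqrt{2N/\pi}$. This yields the asymptotics along odd $N$, and monotonicity extends it to even $N$. □

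For even $N$, the threshold is determined by (3.3) and (3.4), but we do not have a closed formula.

## 5 Chaos above the threshold

We say that a continuous map $G:\mathcal P\to\mathcal P$ has a *horseshoe* if there are disjoint compact sets $V_0,V_1\subset\mathcal P$ with the following property: for every sequence $(s_t)_{t\ge0}$ in $\{0,1\}$, some $\mu$ satisfies $G^t\mu\in V_{s_t}$ for all $t\ge0$. Such a map has topological entropy at least $\log2$ on a compact invariant set.

Fix $N\ge3$ and $\beta>\beta_N$, and choose $p\in(0,1)$ with $W_\beta(S_p)>1$. We take

$$X_i:=\{A,B,C\}\times\{0,1\},\qquad i=1,\dots,N,$$

and call the two coordinates of a point its *layer* and its *bit*. Each sweep will move the mass to a new layer, one marginal at a time. The $N$ updates then read disjoint parts of the kernel, which can be chosen independently.

Let $\overline{\mathcal P}$ be the product of the closed simplices. For a positive kernel, (2.1) defines $T_m\mu$ as a continuous function of $(m,\mu)\in\overline{\mathcal P}\times\overline{\mathcal P}$. We first work with marginals carried by a single layer, and make them positive afterwards. For $z\in[-\infty,\infty]$, set

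$$\pi(z):=\frac{pe^z}{1-p+pe^z}\in[0,1],$$

so that $\pi(0)=p$. Let $\nu^\ell(z)$ be the measure with mass $\pi(z)$ at $(\ell,1)$ and $1-\pi(z)$ at $(\ell,0)$.

Call a function on $[-\infty,\infty]^n$ *admissible* if it has the form

$$\Phi(z)=\alpha+\log\frac{\mathbb E_zg(\xi)}{\mathbb E_z\tilde g(\xi)},\qquad\alpha\in\mathbb R,\quad g,\tilde g:\{0,1\}^n\to[1,1+\delta],\tag{5.1}$$

where, under $\mathbb E_z$, the bits $\xi_j$ are independent with means $\pi(z_j)$.

**Lemma 5.1.** *Let admissible functions $\Phi_{\ell,i}$ be given for $\ell\in\{A,B,C\}$ and $1\le i\le N$. There are a cost with $\|c\|_\infty\le\beta$ and marginals $\bar m^\ell\in\overline{\mathcal P}$, carried by the layer $\ell$, such that whenever $\ell'\ne\ell$,*

$$T_{\bar m^\ell}\big(\nu^{\ell'}(z_1),\dots,\nu^{\ell'}(z_N)\big)=\big(\nu^\ell(z_{N+1}),\dots,\nu^\ell(z_{2N})\big),$$

*where*

$$z_{N+i}=\Phi_{\ell,i}(z_{N+i-1},z_{N+i-2},\dots,z_{i+1}),\qquad i=1,\dots,N.\tag{5.2}$$

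*Proof.* Let $\alpha_{\ell,i}$, $g_{\ell,i}$, $\tilde g_{\ell,i}$ represent $\Phi_{\ell,i}$ as in (5.1), and put $\bar m_i^\ell:=\nu^\ell(\alpha_{\ell,i})$. Given $x=((\ell_1,\xi_1),\dots,(\ell_N,\xi_N))$, let $\ell:=\ell_1$ and let $i$ be the largest index such that $\ell_1=\dots=\ell_i$. Set

$$K(x):=e^{-\beta}\begin{cases}g_{\ell,i}(\xi_{i-1},\dots,\xi_1,\xi_N,\dots,\xi_{i+1})&\text{if }\xi_i=0,\\ \tilde g_{\ell,i}(\xi_{i-1},\dots,\xi_1,\xi_N,\dots,\xi_{i+1})&\text{if }\xi_i=1.\end{cases}$$

Then $c:=-\log K$ satisfies $\|c\|_\infty\le\beta$.

Consider the $i$-th update of the sweep. The components $j<i$ and the target $\bar m_i^\ell$ are carried by the layer $\ell$, while the components $j>i$ are carried by $\ell'$. So only the points $x$ associated with the pair $(\ell,i)$ matter. By (2.1), the odds of the new $i$-th bit are those of $\bar m_i^\ell$ multiplied by $\mathbb Eg_{\ell,i}/\mathbb E\tilde g_{\ell,i}$, the expectations being taken under the current components. This is (5.2). □

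We use three admissible functions.

*An amplifier.* Let $\Psi$ be given by (5.1) with $g=g^+$ and $\tilde g=g^-$ from (3.8), and with $\alpha$ such that $\Psi(0)=0$. Since $g^+$ is nondecreasing and $g^-$ is nonincreasing, $\Psi$ is nondecreasing in each variable. As in the proof of Theorem 3.2, the derivative of $s\mapsto\Psi(s,\dots,s)$ at $0$ is $W_\beta(S_p)>1$. Hence there are $a>0$ and $\lambda>1$ such that

$$\Psi(s,\dots,s)\ge\lambda s,\qquad\Psi(-s,\dots,-s)\le-\lambda s\qquad\text{for }0\le s\le a.\tag{5.3}$$

*A fold.* With $\eta:=\delta/(2+\delta)$, let

$$\Gamma(z):=\log\big(1+\eta(\pi(z_1)-p)(\pi(z_2)-p)\big)-\gamma.$$

This is admissible, with $\tilde g=1+\delta/2$ and $g=(1+\delta/2)(1+\eta(\xi_1-p)(\xi_2-p))$. We choose $\gamma>0$ so small that $\Gamma>0$ whenever $z_1,z_2\ge a$ or $z_1,z_2\le-a$. When $z_1=0$, we have $\Gamma=-\gamma<0$.

*A copy.* The function

$$\chi(z):=\log\frac{1+\delta\pi(z_1)}{1+\delta p}$$

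is admissible, with $g=1+\delta\xi_1$ and $\tilde g=1$. It has the sign of $z_1$.

From now on, $c$ and $\bar m^\ell$ are given by Lemma 5.1 with

$$\Phi_{A,i}=\Phi_{B,i}=\Psi\quad(1\le i\le N),\qquad\Phi_{C,1}=\Gamma,\qquad\Phi_{C,i}=\chi\quad(2\le i\le N).$$

For $\mu\in\overline{\mathcal P}$, let $\zeta_j(\mu)$ be the $\mu_j$-probability that the bit equals $1$. Define the compact convex sets

$$D^+:=\{\min_j\zeta_j\ge\pi(a)\},\qquad D^-:=\{\max_j\zeta_j\le\pi(-a)\},\qquad Z:=\{\zeta_N=p\}.$$

Let $O^\pm\subset D^\pm$ be the relatively open subsets of $\overline{\mathcal P}$ defined by the corresponding strict inequalities.

**Lemma 5.2.** *There are $m^A,m^B,m^C\in\mathcal P$, an integer $k\ge1$ and a compact convex set $\Omega\subset\mathcal P$ meeting both $D^+$ and $D^-$, such that*

$$R:=T_{m^B}T_{m^A}\qquad\text{and}\qquad G:=R^kT_{m^C}$$

*map $\Omega$ into itself and satisfy*

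$$R(\Omega\cap D^\pm)\subset O^\pm,\qquad G\big(\Omega\cap(D^+\cup D^-)\big)\subset O^+,\qquad G(\Omega\cap Z)\subset O^-.\tag{5.4}$$

*Proof.* For $\varepsilon\ge0$, let $P_\varepsilon$ be the compact convex set of those $\mu\in\overline{\mathcal P}$ whose components all give mass at least $1-\varepsilon$ to the layer $B$. We first prove (5.4) with the marginals $\bar m^\ell$ and with $P_0$ in place of $\Omega$. Consecutive sweeps then use different layers, so (5.2) applies.

Suppose that all the parameters $z_j$ are at least $s>0$. By (5.3), monotonicity of $\Psi$ and induction on $i$, they are all at least $\lambda\min(s,a)$ after a sweep into $A$ or $B$. The symmetric statement holds for negative parameters. This gives the first inclusion.

Next consider the sweep into $C$. It gives $z_{N+1}=\Gamma(z_N,z_{N-1},\dots,z_2)$, and $z_{N+2},\dots,z_{2N}$ have the sign of $z_{N+1}$. So the new parameters are all positive if we start in $P_0\cap(D^+\cup D^-)$, and all negative if we start in $P_0\cap Z$. By compactness, their absolute values are bounded below on these sets by some $s>0$. After $2k$ further sweeps into $A$ and $B$, the signs are unchanged and the absolute values are at least $\min(\lambda^{2k}s,\lambda a)$. Choosing $k$ with $\lambda^{2k}s>a$ gives the other two inclusions.

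The sets $O^\pm$ are open and the compact sets $P_\varepsilon$ decrease to $P_0$. Hence the inclusions hold with $P_\varepsilon$ in place of $P_0$ for some $\varepsilon>0$. By uniform continuity of $(m,\mu)\mapsto T_m\mu$, they persist when each $\bar m^\ell$ is replaced by a sufficiently close $m^\ell\in\mathcal P$. Since $T_{\bar m^B}(\overline{\mathcal P})\subset P_0$, we can also ensure that $T_{m^B}(\overline{\mathcal P})\subset P_\varepsilon$.

Let $\Omega$ be the convex hull of $T_{m^B}(\overline{\mathcal P})$. It is a compact convex subset of $\mathcal P\cap P_\varepsilon$, so (5.4) holds. It contains the ranges of $R$ and $G$, and in particular the nonempty sets $R(P_0\cap D^\pm)\subset D^\pm$. □

**Theorem 5.3.** *Let $N\ge3$ and $\beta>\beta_N$. On six-point spaces, there are a cost with $\|c\|_\infty\le\beta$, positive marginals $m^A,m^B,m^C\in\mathcal P$ and an integer $k\ge1$ such that:*

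*i) $T_{m^B}T_{m^A}$ has at least two fixed points in $\mathcal P$;*

*ii) $(T_{m^B}T_{m^A})^kT_{m^C}$ has a horseshoe.*

*Proof.* We use the objects of Lemma 5.2. By Brouwer's theorem, $R$ has a fixed point in each of the disjoint nonempty compact convex sets $\Omega\cap D^\pm$. This proves i).

For ii), consider the compact sets

$$V_0:=\{\mu\in\Omega:\zeta_N(\mu)\le p,\ G\mu\notin O^-\},\qquad V_1:=\{\mu\in\Omega:\zeta_N(\mu)\ge p,\ G\mu\notin O^-\}.$$

They are disjoint because $G(\Omega\cap Z)\subset O^-$. Call a *crossing* any continuous path in $\Omega$ with one end in $D^-$ and the other in $D^+$. Crossings exist since $\Omega$ is convex, and each of them meets $Z$.

We claim that, for $s=0$ and for $s=1$, every crossing has a subpath contained in $V_s$ whose image under $G$ is a crossing. For $s=0$, follow the path from its end in $D^-$. Its image starts in $O^+$. Stop at the first time when the image belongs to $D^-$. By (5.4), this happens no later than the first visit of the path to $Z$, so $\zeta_N\le p$ along the subpath. Since $O^-$ is open and contained in $D^-$, the image of the subpath does not meet $O^-$. The subpath thus lies in $V_0$, and its image joins $D^+$ to $D^-$ in $\Omega$. For $s=1$, argue in the same way from the end in $D^+$.

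Applying the claim repeatedly, we find that $\bigcap_{t=0}^{t_0}G^{-t}(V_{s_t})$ is nonempty for every sequence $(s_t)$ and every $t_0$. These compact sets decrease with $t_0$, so their intersection is nonempty. □

**Corollary 5.4.** *For $N\ge3$ and $\beta>0$, the following are equivalent.*

*a) $\beta\le\beta_N$.*

*b) For all spaces and all costs with $\|c\|_\infty\le\beta$, every sweep $T_m$ is nonexpansive for the Hilbert metric $d$.*

*c) For all finite spaces and every cost with $\|c\|_\infty\le\beta$, there is a metric on $\mathcal P$, inducing the usual topology and possibly depending on $c$, for which all the sweeps $T_m$, $m\in\mathcal P$, are nonexpansive.*

*d) For all finite spaces and all costs with $\|c\|_\infty\le\beta$, no finite composition of sweeps has a horseshoe.*

*Proof.* Theorem 3.2 shows that a) implies b), and b) clearly implies c). Theorem 5.3 shows that d) implies a).

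Assume c), and suppose that a composition $G$ has a horseshoe. Let $\theta>0$ be the distance between $V_0$ and $V_1$ in the given metric. Since $G$ is nonexpansive, two points which follow different sequences $(s_t)$ are at distance at least $\theta$. The compact set $V_0\cup V_1$ then contains an infinite $\theta$-separated set, which is impossible. Hence c) implies d). □

*Remark 5.5.* The result also constrains the algorithm with fixed marginals. Modulo constants, the difference of the potentials of $\mu$ and $\nu$ is $(\log(\mathrm d\mu_i/\mathrm d\nu_i))_i$, whatever $m$ is. So any norm on potentials modulo constants defines a metric on $\mathcal P$, as do for instance weighted sums and weighted maxima of Hilbert distances. For the cost of Theorem 5.3 and any such norm, one of the three maps $T_{m^A}$, $T_{m^B}$, $T_{m^C}$ has Lipschitz constant greater than $1$. Yet each of them, iterated alone, converges linearly by [3].

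*Remark 5.6.* The value $5$ can be checked by hand. Take $N=3$ and $p=1/2$, so that $g^+=1+\delta\xi_1\xi_2$ and $g^-=1+\delta(1-\xi_1)(1-\xi_2)$. The marginals $\bar m^A$ and $\bar m^B$ are then uniform on their layers. When one alternates between them, the successive odds $y_t=e^{z_t}$ satisfy

$$y_t=\frac{(1+y_{t-1})(1+y_{t-2})+\delta\,y_{t-1}y_{t-2}}{(1+y_{t-1})(1+y_{t-2})+\delta}.$$

The constant solutions are $y=1$ and the roots of $(1+y)^2=\delta y$. Two new positive solutions appear exactly when $\delta>4$, that is, when $e^{2\beta}>5$.
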